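\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bM}{\mathbf M}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\sC}{\mathsf C}
\newcommand{\hC}{\widehat{\mathsf C}}
\newcommand{\sK}{\mathsf K}
\newcommand{\fh}{\mathfrak h}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sph}{\mathrm{sph}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
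\DeclareMathOperator{\tr}{tr}

\title{The Bethe--Hessian Computes the Likelihood Ratio\\ at the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe--Hessian detects communities in sparse stochastic block models above the Kesten--Stigum threshold. We show that at the threshold it determines the basic quantities of Bayesian inference for the observed graph. Consider the symmetric two-community model with independent uniform labels, fixed expected degree $d>1$, and signal $\lambda$ in the critical window $d\lambda^2=1+\theta n^{-1/3}$, with $\theta$ fixed. For a graph drawn from this model, the likelihood ratio against the Erd\H{o}s--R\'enyi graph equals, up to a factor tending to one in probability, an explicit function of the short cycle counts and the eigenvalues of a rank-one shift of the Bethe--Hessian. The matrix of posterior label correlations is an explicit function of the same matrix, with vanishing relative error in mean square.

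Both formulas replace the labels by a point on a sphere. Du and Huang proved such a comparison for the Sherrington--Kirkpatrick model using rotation invariance, which a sparse graph lacks. We obtain the correlations by matching an information bound with a spectral limit theorem, and then recover the likelihood ratio by revealing the edges one at a time.
\end{abstract}

\section{Introduction}

The sparse stochastic block model (SBM) with two symmetric communities has a sharp transition at the Kesten--Stigum threshold. As predicted in \cite{DKMZ}, the communities can be partially recovered above it \cite{Mas,MNS2,BLM}, and cannot be at or below it \cite{MNS1}. Optimal inference is governed by the likelihood ratio against a graph without communities and by the posterior correlations of the labels. Each is a sum over $2^n$ labelings. This paper expresses both, at the threshold, through one symmetric $n\times n$ matrix.

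\begin{definition}[Bethe--Hessian]
For a graph $G$ with adjacency matrix $A_G$ and degree matrix $D_G$, set
\[
H(t,G)=(t^2-1)I-tA_G+D_G,\qquad
M_\tau(G)=\frac{H(1/\tau,G)}{\tau^{-2}-1}=I+\frac{\tau^2D_G-\tau A_G}{1-\tau^2}.
\]
\end{definition}

Saade, Krzakala and Zdeborov\'a proposed the negative spectrum of $H(\pm\sqrt d,G)$ for clustering \cite{SKZ}. Stephan and Zhu proved that its negative outliers count the informative directions when $d\ge2$ \cite{SZ}. Dong and McKenzie reached every $d>1$ \cite{DM1}, and then proved that the outlier eigenvectors give weak recovery \cite{DM2}. At constant degree, the informative outliers in these results come from signals a fixed distance above the threshold.

The matrix was introduced as the second derivative of the Bethe approximation to the log-likelihood, so one may hope that it knows the likelihood itself. Strictly below the threshold, short cycles already determine the likelihood ratio \cite{MNS1}. The variance of that cycle expansion diverges at the threshold. For the Sherrington--Kirkpatrick model, Du and Huang resolved the analogous divergence by proving that the critical Ising and spherical partition functions agree to leading order \cite{DH1}. Their proof averages over rotations of a Gaussian matrix. A sparse graph has no such symmetry, and the extreme eigenvectors of its adjacency matrix are localized at vertices of high degree. We show that the comparison nevertheless holds for every fixed $d>1$, once the spherical model is built from the Bethe--Hessian (Theorems \ref{thm:LR} and \ref{thm:corr}).

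The proof has two main ideas. The first is that a comparison in distribution can identify a conditional expectation pointwise. An interpolation shows that the graph carries at most as much information about pairs of labels as a Gaussian matrix with a spherical spike. A resolvent analysis shows that the spherical estimator performs as well on the Bethe--Hessian as on that Gaussian matrix. The estimator therefore attains the least possible squared error, and must be close to the posterior mean. The resolvent analysis is possible at bounded degree because $(M_\tau^{-1})_{uv}=\tau^{\dist(u,v)}$ on every finite tree, however irregular.

The second idea is to reveal the edges in random order, in the spirit of the martingale method of Comets and Neveu \cite{CN}. A new edge multiplies the likelihood ratio by an affine function of one posterior correlation. It changes the determinant of the Bethe--Hessian by nearly the same function of one resolvent entry. The discrepancy is summable over all scales between the empty graph and the threshold, apart from an explicit contribution of cycles.

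\section{Main result}

\subsection{The stochastic block model}

Fix $d>1$ and $\theta\in\mathbb R$. Let $\lambda=\lambda_n$ have a fixed sign and satisfy
\begin{equation}\label{eq:window}
d\lambda^2=1+\theta n^{-1/3}.
\end{equation}
The law $\bP$ is defined as follows.
\begin{enumerate}
\item Choose $\sigma\in\{\pm1\}^n$ uniformly.
\item Include each pair $uv$ in $G$ independently with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$.
\end{enumerate}
The Kesten--Stigum threshold is $\theta=0$. With $\bP_0$ the law of $G(n,d/n)$, the likelihood ratio and the posterior correlation matrix are
\[
L(G)=\frac{\bP(G)}{\bP_0(G)},\qquad \sC=\E[\sigma\sigma^\top\mid G].
\]

\subsection{The spherical model}

Let
\[
\bM=M_\lambda(G)+\frac{\sqrt d}{n}\one\one^\top .
\]
The choice $t=1/\lambda$ was advocated in \cite{DCT}. The rank-one term removes the negative outlier that the mean degree creates when $\lambda>0$. With $dx$ the uniform probability measure on the sphere $|x|^2=n$, define
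\begin{equation}\label{eq:Z}
Z(G)=(1-\lambda^2)^{-|E(G)|/2}\int e^{(n-x^\top\bM x)/2}\,dx,
\qquad
\hC=\frac{\int xx^\top e^{-x^\top\bM x/2}\,dx}{\int e^{-x^\top\bM x/2}\,dx}.
\end{equation}
If $X_k$ is the number of cycles of length $k$ in $G$, put
\[
\Xi(G)=\prod_{3\le k\le\log\log n}(1-d^{-k})^{X_k}e^{1/(2k)}.
\]

\subsection{Our result}

For fixed $d\lambda^2<1$, the small subgraph conditioning argument of Mossel, Neeman and Sly \cite{MNS1} approximates $L(G)$ by $\prod_k(1+\lambda^k)^{X_k}e^{-(d\lambda)^k/(2k)}$. At criticality, the closest results concern dense models. They are the sphere-to-cube comparisons of Du and Huang for the partition function \cite{DH1} and the overlap \cite{DH2}, and the extension of the former to a critical window by Cheng, Liu, Shao and Xu \cite{CLSX}. We obtain the following at bounded expected degree.

\begin{theorem}\label{thm:LR}
Fix $d>1$ and $\theta\in\mathbb R$, assume \eqref{eq:window}, and let $G$ be drawn from $\bP$. Then
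\[
L(G)=(1+o(1))\,\bigl(1+\sqrt d-d\lambda\bigr)^{1/2}\exp\Bigl(\frac{d\lambda}2+\frac{d+3}4\Bigr)\,\Xi(G)\,Z(G),
\]
where $o(1)$ tends to zero in probability.
\end{theorem}

\begin{theorem}\label{thm:corr}
Under the same assumptions there is $\chi(\theta)\in(0,\infty)$, not depending on $d$, such that in the Frobenius norm
\[
n^{-4/3}\,\E\|\sC\|_F^2\longrightarrow\chi(\theta),\qquad
n^{-4/3}\,\E\|\sC-\hC\|_F^2\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
Both $Z(G)$ and $\hC$ are obtained by diagonalizing $\bM$ and evaluating one-dimensional integrals; see \eqref{eq:contour}. Since $\sC$ is the best estimator of $\sigma\sigma^\top$ in mean square, the spectral estimator $\hC$ achieves a fraction $1-o(1)$ of the largest possible improvement over the zero estimator.
\end{remark}

\begin{remark}
The theorems concern graphs drawn from $\bP$, with $d$ and $\lambda$ known. We do not prove the formula for $L(G)$ under $\bP_0$, and we do not treat more than two communities.
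\end{remark}

Throughout, $G_a$ is the model with $d$ replaced by $a\in[0,d]$ and with the same $\lambda$. The coefficient $\sqrt d$ in $\bM$ stays fixed. Constants $c,C>0$ may depend on $d$ and $\theta$, and are uniform in $a$. An exponent $D$ may be taken arbitrarily large.

\section{Upper bounds from the Gaussian channel}

Write $b^2=a\lambda^2=1-\rho n^{-1/3}$, so that $\rho\ge-\theta$. Brackets $\av\cdot$ average over independent posterior samples $\sigma^1,\sigma^2,\dots$. For a nonempty set $A$ of indices, let
\[
\sigma_v^A=\prod_{i\in A}\sigma_v^i,\qquad R_A=\frac1n\sum_v\sigma_v^A,\qquad \xi_A=n^{1/3}R_A .
\]
Then $\|\sC\|_F^2=n^{4/3}\av{\xi_{12}^2}$. By Cauchy--Schwarz, every matrix $B$ determined by the observations satisfies
\begin{equation}\label{eq:quad}
\av{|\sigma^\top B\sigma|^2}\le n^{4/3}\|B\|_F^2\av{\xi_{12}^4}^{1/2}.
\end{equation}

The \emph{Gaussian model} is $Y=W+b\sigma\sigma^\top/n$, where $W$ is a GOE matrix with off-diagonal variance $1/n$. Let $\av\cdot_\sph$ refer to samples from the measure proportional to $e^{bx^\top Yx/2}dx$. This is the posterior for a spike that is uniform on the sphere.

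\begin{proposition}\label{prop:info}
The posterior of $G_a$ satisfies the following.
\begin{enumerate}
\item $\E\av{\xi_{12}^{2p}}\le C_p$ for every integer $p\ge1$.
\item $\E\av{\xi_{12}^2}\le\rho^{-1}+C\rho^{-3/2}$ if $\rho\ge1$.
\item If $\rho$ is bounded, then $\E\av{\xi_{12}^2}\le\E\av{\xi_{12}^2}_\sph+o(1)$, for a Gaussian model with parameter $\rho+o(1)$. Moreover $\E\av{\xi_{12}^2}_\sph$ is bounded away from zero and $\E\av{\xi_{12}^4}_\sph$ is bounded.
\end{enumerate}
\end{proposition}

The quantity $\av{R_A^{2p}}$ is the average of $\av{\sigma_{v_1}\cdots\sigma_{v_{2p}}}^{|A|}$ over $v_1,\dots,v_{2p}$. Hence
\begin{equation}\label{eq:dom}
\E\av{R_A^{2p}}\le\E\av{R_{12}^{2p}};
\end{equation}
for $|A|=1$, use that each product of labels has mean zero or is identically one. The right side can only increase when more is observed. Now $G_a$ is the support of a multigraph with Poisson edge counts, whose parameters differ from $a,\lambda$ by $O(1/n)$. We may therefore prove the proposition for that multigraph.

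For $\alpha\in[0,1]$ and each pair $e=uv$, put $\sigma_e=\sigma_u\sigma_v$. We observe a Poisson count of mean $\frac{\alpha a}n(1+\lambda\sigma_e)$ and an independent normal variable of variance one and mean $b\sqrt{(1-\alpha)/n}\,\sigma_e$. Thus $\alpha=0$ is the Gaussian model. Set $\kappa_2=b^2$ and $\kappa_j=\alpha a\lambda^j$ for $j\ge3$. Note that $|\kappa_j|\le1-c$ for $j\ge3$, so only the two-replica overlap is critical. The next lemma is a cavity computation of the kind used in \cite{Tal,GT}.

\begin{lemma}\label{lem:cavity}
Let $F$ be a function of the overlaps of $k$ replicas, and let $F^\circ$ be the same function with a vertex $v$ omitted from each overlap. For $A\subset[k]$ with $|A|\ge2$,
\[
(1-\kappa_{|A|})\E\av{FR_A}=\E\av{(F-F^\circ)(\sigma_v^A-\kappa_{|A|}R_A)}
+O_k\Bigl(\E\Bigl\langle|F^\circ|\Bigl(\frac1n+\sum_{\emptyset\ne B\subset[k+2]}R_B^2\Bigr)\Bigr\rangle\Bigr).
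\]
\end{lemma}

\begin{proof}
By symmetry $\E\av{FR_A}=\E\av{F\sigma_v^A}$, so we must compute $\E\av{F^\circ\sigma_v^A}$. Let $\av\cdot^\circ$ be the posterior without the observations at $v$. Let $\E_0$ average those observations under their law without signal, let $l^i$ be their likelihood ratio for replica $i$, and put $z=\av{l^1}^\circ$. Then
\[
\E\av{F^\circ\sigma_v^A}=\E\E_0\Bigl[z^{1-k}\Bigl\langle F^\circ\sigma_v^A\prod_{i\le k}l^i\Bigr\rangle^\circ\Bigr],
\qquad
\E_0\prod_{i\le k}l^i=\exp\sum_{B\subset[k],\,|B|\ge2}\kappa_{|B|}\sigma_v^BR_B^\circ .
\]
Replace $z^{1-k}$ by $k-(k-1)z$, expand the exponential, and average the spins at $v$, which are uniform under $\av\cdot^\circ$. This gives $\kappa_{|A|}\E\av{F^\circ R_A^\circ}^\circ$ with an error quadratic in the overlaps.

The replacement costs $O((z-1)^2(1+z^{-k-1}))$. Condition on the Poisson counts at $v$, with total $j$. All fixed moments of $l^i$ and $1/z$ are then at most $C^{j+1}$. Gaussian hypercontractivity gives $\|z-1\|_4\le\|\tilde z-1\|_2$, where $\tilde z$ has its Gaussian signal multiplied by $\sqrt3$. The weight $C^j$ only changes the Poisson rate, so $\E_0[C^j(\tilde z-1)^2]$ is computed by the same exponential formula. Its terms linear in the overlaps vanish on averaging the spins at $v$, and it is $O(\av{(R_1^\circ)^2+(R_{12}^\circ)^2}^\circ)$.

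The same argument with $A=\emptyset$ removes the superscript from the bracket in the main term. It can be removed from the error terms because $\E_0[z^{1-k}\prod l^i]\ge c$ by Jensen's inequality.
\end{proof}

Let $F=f(R_{12})$, where $f$ has nonnegative Taylor coefficients, and set
\[
c_e=\av{\sigma_e},\qquad V_e=\av{F(\sigma_e^1-c_e)(\sigma_e^2-c_e)}\ge0 .
\]
By Bayes' formula, the derivative of $\E\av F$ in the Poisson rate at $e$ is $\lambda^2\E[V_e/(1+\lambda c_e)]$. Its derivative in the squared Gaussian mean at $e$ is $\E V_e$. Its derivative in a rate at which $\sigma_e$ is revealed exactly is $\E[V_e/(1-c_e^2)]$. Writing powers of $c_e$ with further replicas, the first two formulas give
\begin{equation}\label{eq:interp}
\partial_\alpha\E\av F\le\frac{b^2}n\sum_e\E\bigl[V_e(-\lambda c_e+Cc_e^2)\bigr]
=\sum_{A\subset[6],\,|A|\in\{3,4\}}w_A\,n\E\av{FR_A^2}.
\end{equation}
The $w_A$ are bounded, and they sum to zero over the sets of each size.

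\begin{lemma}\label{lem:exp}
Let $\psi_\alpha(x)=\log\E\av{e^{x\xi_{12}}}$. Then $\psi_\alpha(1)\le C$ for all $\alpha\in[0,1]$.
\end{lemma}

\begin{proof}
For $x\ge n^{2/3}$ we trivially have $\psi_\alpha(x)\le x^{3/2}$. Let $1\le x\le n^{2/3}$ and $h=xn^{-2/3}$.

We first bound $\psi_0$ by information percolation \cite{AB,PW}. The derivative formulas show that $\psi_0(x)$ increases if each Gaussian observation is replaced by revealing $\sigma_e$ with probability $1-e^{-b^2/n}$. Thus $e^{\psi_0(x)}\le\E\prod_{\mathcal C}\cosh(h|\mathcal C|)$, where $\mathcal C$ runs over the components of the revealed graph. Mark each vertex with probability $1-e^{-h}$, and let $\mathcal S$ be the total size of the components containing a mark. As $\log\cosh y\le Cy(1-e^{-y})$, Jensen's inequality gives $e^{\psi_0(x)}\le\E e^{Ch\mathcal S}$. Exploring from the marks, for $C\sqrt h\le y\le1$ with $ny$ an integer,
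\[
\bP(\mathcal S\ge ny)\le\bP\bigl(\mathrm{Bin}(n,1-e^{-h-b^2y})\ge ny\bigr)\le e^{-cny^3}.
\]
Hence $\psi_0(x)\le Cnh^{3/2}=Cx^{3/2}$.

Next, the likelihood ratios of two labelings with overlap $R$ have inner product at most $e^{nb^2R^2/2}$ under the law without signal. Two uniform labelings have overlap $R$ with probability at most $e^{-n(R^2/2+R^4/12)}$. Cauchy--Schwarz therefore gives $\E\av{1_{|R_{12}|\ge y}}\le Cne^{-ny^4/48}$ for $y\ge Cn^{-1/6}$. It follows that
\begin{equation}\label{eq:second}
\psi_\alpha(x)\le Cn^{1/9}x^{4/3}\qquad(x\ge n^{1/6}).
\end{equation}

For $|A|\in\{3,4\}$, Lemma \ref{lem:cavity} with $F=e^{x\xi_{12}}R_A$ gives
\begin{equation}\label{eq:multi}
\E\av{e^{x\xi_{12}}R_A^2}\le C\,\E\Bigl\langle e^{x\xi_{12}}\Bigl(\frac1n+h^2+\sum_BR_B^4\Bigr)\Bigr\rangle .
\end{equation}
Under the measure tilted by $e^{x\xi_{12}}$, the mean of $e^{x|\xi_B|}$ is at most $2e^{\psi_\alpha(2x)}$, by \eqref{eq:dom} and Cauchy--Schwarz. So \eqref{eq:interp} yields
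\begin{equation}\label{eq:gron}
\partial_\alpha\psi_\alpha(x)\le Cx^{3/2}+Cn^{-1/3}x^{-4}\bigl(1+\psi_\alpha(2x)\bigr)^4 .
\end{equation}
For $x\ge n^{1/6}$ the last term is at most $C(1+\psi_\alpha(2x))$, by \eqref{eq:second}. Gr\"onwall's inequality now bounds $\sup_{x\ge n^{1/6}}x^{-3/2}\psi_\alpha(x)$ by a constant. Convexity gives $\psi_\alpha(2)\le Cn^{1/12}$, and \eqref{eq:gron} at $x=1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Part 1 follows from Lemma \ref{lem:exp}. Apply Lemma \ref{lem:cavity} with $F=R_{12}$ and $A=\{1,2\}$. By \eqref{eq:dom} and H\"older's inequality,
\[
\rho\,\E\av{\xi_{12}^2}=1+O\bigl(n^{-1/3}+(\E\av{\xi_{12}^2})^{0.9}\bigr).
\]
This proves part 2, since $\rho\le n^{1/3}$. It also bounds $\E\av{\xi_{12}^2}$ from below for every $\alpha$ when $\rho$ is bounded.

For $|A|\in\{3,4\}$, the estimate \eqref{eq:multi} holds also at $x=0$ and gives $\E\av{R_A^2}\le C/n$. Lemma \ref{lem:cavity} with $F=\xi_{12}^2R_A$ then gives
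\[
n\E\av{\xi_{12}^2R_A^2}=(1-\kappa_{|A|})^{-1}\E\av{\xi_{12}^2}+O(n^{-1/6}).
\]
The main terms cancel in \eqref{eq:interp}, so $\partial_\alpha\E\av{\xi_{12}^2}\le Cn^{-1/6}$.

It remains to compare the cube and the sphere at $\alpha=0$. We use a variant of the reweighting argument of \cite{DH1}. Let $L_x=e^{bx^\top Yx/2-nb^2/4}$, and let $L_c$ and $L_s$ be its averages over the cube and the sphere. Under the GOE law, the mean of $L_xL_y/L_s$ is a function $\mathcal K(r)$ of $r=x\cdot y/n$. The nonzero eigenvalues of $xx^\top+yy^\top$ are $n(1\pm r)$, so $\mathcal K$ is even and convex. If $\mu_c$ and $\mu_s$ are the overlap laws of two uniform points of the cube and of the sphere, then
\[
\E\Bigl[\frac{L_c}{L_s}\av{f(R_{12})}\Bigr]=\int f\mathcal K\,d\mu_c,\qquad
\E\av{f(R_{12})}_\sph=\int f\mathcal K\,d\mu_s .
\]
In particular $\mathcal K(0)\le1$, so an atom of $\mu_c$ at zero contributes $o(1)$. Stirling's formula gives $\mu_c(\{r\})\le(1+o(1))\mu_s([r,r+2/n])$ for $0<r\le n^{-0.3}$. Hence, for $j\in\{0,2\}$,
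\[
\E\Bigl[\frac{L_c}{L_s}\av{\xi_{12}^j1_{|R_{12}|\le n^{-0.3}}}\Bigr]\le(1+o(1))\E\av{\xi_{12}^j}_\sph+o(1).
\]
By Lemma \ref{lem:exp}, $\pi=\av{1_{|R_{12}|\le n^{-0.3}}}$ tends to one in probability. Since $\E[L_s/L_c]=1$, the case $j=0$ gives $\E[\pi(L_c/L_s+L_s/L_c-2)]\to0$. Thus $L_c/L_s\to1$ in probability. The case $j=2$ and uniform integrability give $\E\av{\xi_{12}^2}\le(1+o(1))\E\av{\xi_{12}^2}_\sph+o(1)$.

Finally, by rotation invariance $\E\av{(x\cdot\sigma)^4}_\sph$ does not depend on the law of the spike. So
\[
\E\bigl|\av{x^{\otimes4}}_\sph\bigr|^2=\E\bigl[\av{x^{\otimes4}}_\sph\cdot\av{\sigma^{\otimes4}}\bigr],
\]
and Cauchy--Schwarz gives $\E\av{\xi_{12}^4}_\sph\le\E\av{\xi_{12}^4}\le C$.
\end{proof}

\section{The resolvent and its local approximation}

In this section and the next, the graph is $G_a$ and $\tau$ is any number between $0$ and $\lambda$. Put
\[
\beta=a\tau^2,\qquad Q=\diag(a,a\lambda),\qquad U=(\one,\sigma).
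\]
A single vertex subscript on a matrix denotes a row. The probability of the edge $uv$ is $U_uQU_v^\top/n$. We damp the two planted directions by an imaginary term. For $w=E+i\eta$, let
\[
g=\Bigl(M_\tau-\frac inUU^\top-w\Bigr)^{-1},\qquad h=gU,\qquad S=\frac1nU^\top h,\qquad J=I+iS,
\]
\[
x_u=g_{uu}-1,\qquad m=\frac1n\sum_ux_u,\qquad\tilde m=\frac1n\sum_u\sigma_ux_u,\qquad q=\frac1n\sum_u|x_u|^2 .
\]
We always assume $|E|\le n^{-1/20}$ and $n^{-2/3}/\log n\le\eta\le n^{-1/20}$. The matrix $g$ is symmetric, and the resolvent identity gives
\begin{equation}\label{eq:ward}
\eta|g_u|^2\le\Im g_{uu},\qquad \frac\eta nh^*h=\Im S-S^*S .
\end{equation}
In particular $\|S\|\le1$ and $\|h\|_F^2\le2n/\eta$.

Call a cycle \emph{short} if its length is at most $\ell=\lfloor0.01\log_dn\rfloor$. Let $\Omega$ be the event that distinct short cycles are at distance more than $\ell$. This event passes to subgraphs, and a first moment bound gives $\bP(\Omega^c)\le n^{-0.9}$. A set of vertices is \emph{generic} if its members are at distance more than $\ell$ from each other and from every short cycle. We write $\E_\Omega Y=\E[1_\Omega Y]$. From now on, exceptional events are always intersected with $\Omega$.

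Because we will delete vertices, we allow the graph to have $N$ vertices, where $n-Cn^{1/20}\le N\le n$. Edge probabilities and normalizations by $n$ are unchanged. We write $Y\prec y$, or $Y=O_\prec(y)$, if for all $\epsilon,D,C>0$ and large $n$,
\[
\bP(\Omega,\ |Y|>n^\epsilon y)\le n^{-D}
\]
uniformly in the parameters. Resolvent entries are polynomially bounded and Lipschitz. Such estimates for them therefore pass to conditional expectations and hold simultaneously in $\tau$ and $w$. They also survive conditioning on labels with $|\sum_u\sigma_u|\le C\sqrt{n\log n}$, since each such sum has probability at least $n^{-O(1)}$.

Comparison with a branching process, as in \cite{BLM}, shows that balls of radius $k\le\ell$ have $O_\prec(d^k)$ vertices. Factorial moments show that there are $O_\prec(d^\ell)$ short cycles. Consequently only $O_\prec(n^{1.02})$ pairs fail to be generic.

\subsection{Entrywise bounds}

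We remove a ball and use the randomness of its boundary, as was done for regular graphs in \cite{BHY}.

\begin{lemma}\label{lem:entry}
Let $\Gamma=\max|g_{uv}|$. Suppose that $\Gamma\prec n^{1/20}$ and $q\prec n^{-1/40}$.
\begin{enumerate}
\item We have $|g_{uv}|\le C|\tau|^{\dist(u,v)}+O_\prec(n^{-c})$. If $\{v\}$ is generic, then $g_{uv}=\tau^{\dist(u,v)}+O_\prec(n^{-c})$.
\item Let $A\ge1$ be deterministic. If $\frac1n\sum_u|g_u|^2\prec A$, then $\max_u|g_u|^2\prec A$. The same holds for $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0<\epsilon\le1/400$, and let $R=\lfloor\epsilon\log_dn\rfloor$ and $k=d^R$. Let $V_0$ and $V_1$ be the sets of vertices at distance less than $R$, and exactly $R$, from $v$. Let $\mathcal T$ be the graph on $V_0\cup V_1$ formed by the edges meeting $V_0$. On $\Omega$ it has at most one cycle. The inverse $g^{\mathcal T}$ of $M_\tau(\mathcal T)$ is the generating function of nonbacktracking walks. There are at most two such walks of each length between two vertices, so $|g^{\mathcal T}_{uy}|\le C|\tau|^{\dist(u,y)}$. The series converges for all $|\tau|<1$, so $M_\tau(\mathcal T)$ is positive definite by continuity from $\tau=0$.

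Put $\sK=M_\tau(\mathcal T)-I$, and extend $\sK$ and $g^{\mathcal T}$ by zero. A superscript $\circ$ refers to the graph with $V_0$ deleted; we extend $g^\circ$ by the identity on $V_0$. Given the labels and $\mathcal T$, that graph is again a block model, exchangeable within each community, so the hypotheses apply to it. For $\psi=g\phi$, comparing the two operators gives
\begin{equation}\label{eq:delete}
\psi=g^\circ(\phi-\sK\psi)+r,\qquad
r_u=\begin{cases}w\psi_u+\frac inU_uU^\top\psi,&u\in V_0,\\[2pt]
\frac inh_u^\circ\sum_{y\in V_0}U_y^\top\psi_y,&u\notin V_0.\end{cases}
\end{equation}

Take $\phi=\delta_y$. By \eqref{eq:ward}, $r_u\prec kn^{-1/20}(1+\Gamma)$. Let $B$ be the set of $u\in V_1$ such that $|(g^\circ-I)_{uu'}|>k^{-3}$ for some $u'\in V_1\cup\{y\}$. By the hypotheses and \eqref{eq:ward}, entries this large form a fraction $O_\prec(k^{-3})$ of the diagonal and of each row. Using exchangeability, place the $O_\prec(k)$ vertices of $(V_1\cup\{y\})\setminus V_0$ at random, one at a time. Each meets a large entry with itself or with an earlier vertex with probability $O_\prec(k^{-2})$. Applying this in one order and in its reverse gives $|B|\prec1$.

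Choose $\alpha$ supported on $B$ so that $f=g^{\mathcal T}(\delta_v+\alpha)$ vanishes on $B$. Positive definiteness gives $\|(g^{\mathcal T}_{BB})^{-1}\|\le\|M_\tau(\mathcal T)\|\prec1$. Hence $\|\alpha\|_1\prec k^{-1/2}$ and $\|f\|_\infty\prec1$. Pair \eqref{eq:delete} with $f$. Only rows of $g^\circ-I$ outside $B$ contribute, so
\[
\psi_v+\alpha^\top\psi=f_y+O_\prec\bigl(k^{-1}(1+\Gamma)\bigr),
\qquad\text{and}\qquad
g_{vy}=g^{\mathcal T}_{vy}+O_\prec\bigl(k^{-1/2}(1+\Gamma)\bigr).
\]
Maximizing over $v$ and $y$ gives $\Gamma\prec1$, and part 1 follows.

Now take $\phi=\delta_v$. By the last display, $\delta_v-\sK\psi=g^{\mathcal T}\delta_v+O_\prec(k^{-1/2})$ entrywise, which is $O_\prec(k^{-1/2})$ on $V_1$. Since $h_v=\psi^\top U$, \eqref{eq:delete} gives
\[
|g_v|\prec k+k^{-1/2}\sum_{u\in V_1}|g_u^\circ|,\qquad
|h_v|\prec k+k^{-1/2}\sum_{u\in V_1}|h_u^\circ| .
\]
Suppose the largest row norm is $O_\prec(A_1)$. Bernstein's inequality for sampling without replacement bounds the relevant sum by $O_\prec(k\sqrt A+A_1)$. So $A_1$ can be replaced by $k\sqrt A+k^{-1/2}A_1$. Iterating, and taking $\epsilon$ arbitrarily small, proves part 2.
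\end{proof}

\subsection{Adding one vertex}

Assume the hypotheses of Lemma \ref{lem:entry}, and suppose that
\[
q\prec\Psi^2,\qquad|g_u|^2\prec n\Theta,\qquad|h_u|\prec\fh,
\]
where $|w|+\Theta\prec\Psi^2\le n^{-1/40}$, $\Theta\ge1/n$ and $1\le\fh\le\eta^{-1/2}$. Then $\fh/n\prec|w|$. From now on $V_0=\{v\}$, and $\Delta Y=Y-Y^\circ$. Let $X$ be the restriction of $g^\circ-I$ to the neighbors of $v$, and put $\omega=|w|+\sum_{u,y}|X_{uy}|$.

\begin{lemma}\label{lem:expand}
With sums running over the neighbors of $v$,
\begin{gather}
x_v=w+\tau^2\one^\top X\one+\tau^4\sum_{u\ne y}(X\one)_u(X\one)_y+O_\prec(\omega^3+|w|\omega+\fh/n),\notag\\
g_v=\sum_uc_ug_u^\circ+\frac ing_{vv}U_v(h^\circ)^\top\ \text{ off }v,\qquad
h_v=\sum_uc_uh_u^\circ+g_{vv}U_vJ^\circ,\label{eq:rows}
\end{gather}
where $c_u=\tau+\tau^3\sum_{y\ne u}(X\one)_y+O_\prec(\omega^2+|w|)$. The trace norm of $\Delta g$ is $O_\prec(n\Theta)$, and
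\begin{align*}
\Delta m&=\frac{\tau^2}n\sum_{u\ne y}\bigl((g^\circ)^2\bigr)_{uy}+O_\prec\bigl(\omega\Theta+\sqrt\Theta\,\fh/n\bigr),\\
\Delta S_{jk}&=\frac{\tau^2}n\sum_{u\ne y}h^\circ_{uj}h^\circ_{yk}+O_\prec\Bigl(\frac\fh n\bigl(\omega\fh+|J^\circ e_j|+|J^\circ e_k|\bigr)\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
In \eqref{eq:delete}, put $c_u=-(\sK\psi)_u$ and $f_u=\psi_u-c_u$ for each neighbor $u$. Since $\mathcal T$ is now a star,
\[
c_u=\tau\psi_v-\tau^2f_u,\qquad
\psi_v=\phi_v+\tau\sum_uf_u+r_v,\qquad
f_u=(g^\circ\phi)_u+(Xc)_u+r_u .
\]
For $\phi=\delta_v$ we have $c_u\prec1$, $r_u\prec\fh/n$ and $r_v=wg_{vv}+O_\prec(\fh/n)$. Thus $f_u,x_v\prec\omega$, and substituting twice gives the expansions of $x_v$ and $c_u$. The identities \eqref{eq:rows} are \eqref{eq:delete} and its product with $U$.

Next let $\phi$ be the matrix of coordinate vectors off $v$, or let $\phi=U$. Then $\psi_u,c_u,f_u$ are rows of norm $O_\prec(\mathfrak r)$, where $\mathfrak r=\sqrt{n\Theta}$ or $\mathfrak r=\fh$. We have $f_u=(g^\circ\phi)_u+O_\prec(\omega\mathfrak r)$, and $\psi_v$ is given by \eqref{eq:rows}. Hence $c_u$ equals $\tau^2\sum_{y\ne u}(g^\circ\phi)_y+O_\prec(\omega\mathfrak r)$, plus $\tau$ times the last term of the relevant identity in \eqref{eq:rows}. Insert this into the following two consequences of \eqref{eq:delete}:
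\[
\Delta g=\sum_u(g_u^\circ)^\top c_u+\frac inh^\circ U_v^\top\psi_v\ \text{ off }v,\qquad
n\Delta S=\sum_u(h_u^\circ)^\top c_u+J^\circ U_v^\top h_v .\qedhere
\]
\end{proof}

Let $\E_vY$ be the conditional expectation of $1_\Omega Y$ given the labelled graph with $v$ deleted. Suppose that graph lies in $\Omega$. The neighbors of $v$ form a generic set except with probability $O_\prec(n^{-0.98})$, and in that case $\Omega$ holds and $\omega\prec n^{-c}$. Therefore
\[
\E_v\omega^2\prec\Psi^2,\qquad\E_v\omega^3\prec n^{-c}\Psi^2 .
\]
Given also $\sigma_v$, a sum over distinct neighbors has as its mean the sum over distinct vertices weighted by $p_u=U_uQU_v^\top/n$. An index that occurs just once, in $h^\circ$ or in an off-diagonal entry of $g^\circ$, can be summed using
\begin{equation}\label{eq:lone}
(g^\circ p)_u=\tfrac1nh_u^\circ QU_v^\top\prec\fh/n,\qquad p^\top h^\circ=U_vQS^\circ=O(1).
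\end{equation}
In the quadratic term of $x_v$, the only monomials without such an index are $X_{uu}X_{yy}$ and $X_{uy}^2$. Averaging over $\sigma_v$, and omitting the superscript $\circ$ on the right sides, we obtain
\begin{align}
\E_vx_v&=w+\beta m+\beta^2(m^2+\lambda^2\tilde m^2)+\frac{\beta^2}{n^2}\sum_{u,y}(1+\lambda^2\sigma_u\sigma_y)g_{uy}^2+O_\prec(n^{-c}\Psi^2+\fh/n),\label{eq:E1}\\
\E_v\sigma_vx_v&=\beta\lambda\tilde m+O_\prec(\Psi^2),\label{eq:E2}\\
\E_v|x_v|^2&=\beta\tau^2q+O_\prec\bigl(|m|^2+|\tilde m|^2+\Psi\sqrt\Theta+n^{-c}\Psi^2\bigr),\label{eq:E3}\\
\E_vU_v^\top h_ve_k&=\bigl(J+(1+\beta m)\tau QS\bigr)e_k+O_\prec\bigl(\Psi|Je_k|+|\tilde m|+\Psi^2\fh+\fh^2/n\bigr).\label{eq:E4}
\end{align}

\subsection{The local law}

The next lemma is a form of concentration by exchangeability \cite{Cha}.

\begin{lemma}\label{lem:conc}
Let $y_v$ be equivariant and $Y_0$ invariant under permutations of the vertices, both polynomially bounded. Put $Y=\frac1n\sum_vy_v-Y_0$. Suppose that, for deterministic $\epsilon,A,B$,
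\[
|\E_vy_v-Y_0^\circ|+|\Delta Y_0|\prec\epsilon,\qquad\E_v|y_v|+|Y_0|\prec A,\qquad\Delta Y\prec B .
\]
Then $Y\prec\epsilon+n^{-0.9}A+\sqrt{AB}+B$.
\end{lemma}

\begin{proof}
By symmetry, $\E_\Omega|Y|^{2p}=\E_\Omega[(\frac Nny_v-Y_0)Y^{p-1}\bar Y^p]$. Replace $Y$ and $Y_0$ by $Y^\circ$ and $Y_0^\circ$, apply $\E_v$, and return to $Y$ using $\E_v1=1-O_\prec(n^{-0.98})$. Up to a factor $n^{o(1)}$ and an error $n^{-D}$, this bounds the moment by
\[
\E_\Omega\bigl[(\epsilon+n^{-0.9}A)(|Y|+B)^{2p-1}+AB(|Y|+B)^{2p-2}\bigr].
\]
The inequalities of Young and Markov finish the proof.
\end{proof}

\begin{proposition}\label{prop:local}
For all $a,\tau,w$ in the stated ranges, $\Gamma\prec1$ and $q\prec|w|$.
\end{proposition}

\begin{proof}
Fix $a$ and $w$. Suppose first that the hypotheses of Lemma \ref{lem:entry} hold for $\tau$ in an interval starting at $0$, with $q\prec\Psi^2$ and $\Psi^2\ge|w|$. By \eqref{eq:ward} and Lemma \ref{lem:entry} we may take $\Theta=\Psi\sqrt{|w|}$ and $\fh=\eta^{-1/2}$. The changes $\Delta m,\Delta\tilde m,\Delta q$ are $O_\prec(\Theta)$. Lemma \ref{lem:conc} and \eqref{eq:E2} give $\tilde m\prec\Psi^{3/2}$. With \eqref{eq:E1} and $Y_0=\beta m+\beta^2m^2$, the same lemma gives, for any admissible $\Theta$,
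\begin{equation}\label{eq:sce}
(1-\beta)m-\beta^2m^2\prec|w|+\Theta+n^{-c}\Psi^2+\sqrt{(|1-\beta|+\Psi)\Psi\Theta}.
\end{equation}
Put $\Psi_1^2=\Psi^{3/2}|w|^{1/4}+n^{-c}\Psi^2$. The right side of \eqref{eq:sce} is $O(\Psi_1(|1-\beta|+\Psi_1))$. As long as $1-\beta\ge n^\epsilon\Psi_1$, this excludes $|m|=(1-\beta)/2$. Since $|m|<1/2$ at $\tau=0$, continuity in $\tau$ gives $m\prec\Psi_1$ in that range. For the remaining $\tau$, the quadratic term gives $m\prec n^\epsilon\Psi_1$. So $m\prec\Psi_1$ throughout, and \eqref{eq:E3} with Lemma \ref{lem:conc} gives $q\prec\Psi_1^2$. Iteration yields $q\prec|w|$.

It remains to verify the hypotheses. Let $\eta=n^{-1/20}$, so that $\Gamma\le n^{1/20}$. Deleting $v$ is a perturbation of rank $O(1+\deg v)$, and changes $q$ by $O((1+\deg v)/(n\eta^2))$. Burkholder's inequality for vertex exposure gives $q-\E q\prec n^{-2/5}$, and $\E q$ varies by $O(n^{-4/5})$ with $N$. Take the maximal interval of $\tau$, starting at $0$, on which $\E q\le n^{-1/40}$ for $N=n$. The first paragraph applies there and improves the bound to $\E q\le n^{-1/30}$. By continuity the interval reaches $\lambda$.

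We now lower $\eta$ in boundedly many steps, as in \cite{BKY}. If $w'=E+i\eta'$ with $\eta'\le\eta$, the resolvent identity and \eqref{eq:ward} give
\[
|g_{uv}(w')-g_{uv}(w)|\le\frac{2\eta}{\eta'}\sqrt{\Im g_{uu}(w)\Im g_{vv}(w)}.
\]
So the conclusion at $\eta$ implies the hypotheses at every $\eta'\ge n^{-1/100}\eta$.
\end{proof}

\section{Loop equations and the limiting edge}

Put $w=n^{-2/3}z$ with $|z|\le2n^{\epsilon_0}$, where $\epsilon_0>0$ is a sufficiently small constant. We write $Y\preceq y$ for $Y\prec(1+|z|)^Cy$; if several points occur, the largest $|z|$ is used. By Proposition \ref{prop:local} we may take $\Psi^2=\Theta=|w|$, and $\tilde m\preceq n^{-1/2}$. All functions are extended to the lower half-plane by complex conjugation.

\begin{lemma}\label{lem:iso}
We have $S-((1-i)I-\tau Q)^{-1}\preceq n^{-1/3}$ and $h_u\preceq n^{1/6}$. Moreover
\begin{equation}\label{eq:que}
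\mathcal W:=\frac1{n^2}\sum_{u,y}\sigma_u\sigma_yg_{uy}(w)g_{uy}(w')\preceq n^{-5/6}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal R=((1-i)I-\tau Q)S-I$, and suppose $\mathcal R\prec\delta$ with $n^{-1/3}\le\delta\le1$. The right side of the identity in \eqref{eq:ward} vanishes when $\mathcal R=0$. Lemma \ref{lem:entry} therefore allows $\fh\prec n^{1/3}\sqrt\delta$. For an entry $Y=\mathcal R_{jk}$, symmetry gives
\[
\E_\Omega\bigl[(\tfrac NnU_v^\top h_v-S)_{jk}Y^{p-1}\bar Y^p\bigr]=0 .
\]
Expand the powers about $Y^\circ$. By \eqref{eq:E4}, the first factor has conditional mean $-Y^\circ$, up to an error $\preceq n^{-1/3}$. The leading part of its product with $\Delta Y$ or $\Delta\bar Y$ is cubic in the $h_u^\circ$, and each monomial has an index that occurs once. By \eqref{eq:lone}, this product has conditional mean $O_\prec(\fh^2/n+\Psi\fh^3/n)$. The coefficient of the second-order remainder is $O_\prec(\fh^5/n^2)$. Young's inequality gives
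\[
\mathcal R\preceq n^{-1/3}+(n^{-1/3}\delta)^{1/2}+(n^{-1/3}\delta^{5/2})^{1/3}\le3n^{-1/9}\delta^{2/3}.
\]
Iterating from $\delta=1$ proves the first two claims.

For \eqref{eq:que}, take $y_v=\frac{\sigma_v}n\sum_y\sigma_yg_{vy}(w)g_{vy}(w')\preceq n^{-2/3}$. By \eqref{eq:rows} and \eqref{eq:lone}, $\E_vy_v-\beta\lambda\mathcal W^\circ\preceq1/n$. The trace norm bound gives $\Delta\mathcal W\preceq1/n$. Now apply Lemma \ref{lem:conc}.
\end{proof}

We return to Hermitian matrices, with $N=n$. Let $\bg$ be the resolvent at $w$ of $\bM_\tau=M_\tau+\sqrt d\,\one\one^\top/n$, and let $y_1\le y_2\le\cdots$ be the eigenvalues of $n^{2/3}\bM_\tau$. Define
\begin{equation}\label{eq:sT}
\bs(z)=n^{-2/3}(\tr\bg-n),\qquad T(z)=-\frac{n^{4/3}}{\sigma^\top\bg\sigma},\qquad s=\bs+\frac{T'}T .
\end{equation}
These are Nevanlinna functions, meaning that they are holomorphic with nonnegative imaginary part on the upper half-plane. The function $s$ is the analogue of $\bs$ for the compression of $\bM_\tau$ to $\sigma^\perp$. Put
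\[
\rho=n^{1/3}(1-\beta),\qquad\varrho=n^{1/3}(1-a\lambda\tau).
\]
Then $\rho/2-C\le\varrho\le\rho$, and at $\tau=\lambda$ both equal the earlier $\rho$.

Let $\Sigma=S^{-1}+iI+\diag(\sqrt d,0)$. The formulas for a rank-two perturbation are
\begin{equation}\label{eq:rank2}
\frac1nU^\top\bg U=\Sigma^{-1},\qquad
\bg=g-\frac1nhS^{-1}(S-\Sigma^{-1})S^{-1}h^\top,\qquad
\bs=n^{1/3}m-\partial_z\log\det(S\Sigma).
\end{equation}
Lemma \ref{lem:iso} gives $\Sigma-\diag(1+\sqrt d-a\tau,\,1-a\lambda\tau)\preceq n^{-1/3}$ and $\partial_zS\preceq n^{-1/3}$. Since $T=-n^{1/3}\det\Sigma/\Sigma_{11}$, we get
\begin{equation}\label{eq:translate}
s-n^{1/3}m\preceq n^{-1/3},\qquad T+\varrho\preceq1,\qquad T-n^{1/3}(i-S_{22})\preceq(1+\rho^2)n^{-1/3}.
\end{equation}

The next identities are microscopic loop equations. For regular graphs, equations of the first kind were obtained in \cite{HMY}.

\begin{proposition}\label{prop:loop}
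Suppose $|\rho|,|z|,|z_j|\le n^{\epsilon_0}$, with all points bounded away from $\mathbb R$. Let $F$ be a polynomial of bounded degree, with coefficients $n^{O(1)}$, in finitely many variables $s_j=s(z_j)$. Then
\begin{equation}\label{eq:loop1}
\E_\Omega\Bigl[\bigl(z-\rho s(z)+s(z)^2+s'(z)\bigr)F+2\sum_j\frac{\partial F}{\partial s_j}\,\partial_{z_j}\frac{s(z)-s(z_j)}{z-z_j}\Bigr]=\mathcal E .
\end{equation}
If $F$ may also depend on $T_j=T(z_j)$, then
\begin{equation}\label{eq:loop2}
\E_\Omega\Bigl[\bigl(T(z)-s(z)+\varrho\bigr)F-2\sum_j\frac{\partial F}{\partial T_j}\,\frac{T(z)-T(z_j)}{z-z_j}\Bigr]=\mathcal E .
\end{equation}
In both cases $|\mathcal E|\le n^{-D}+\sum_{k\ge0}n^{-c(k+1)}\E_\Omega|\nabla^kF|$, with $c$ independent of the small constant $\epsilon_0$.
\end{proposition}

\begin{proof}
We suppress factors $n^{C\epsilon_0}$ and assume $\Im z>0$. By \eqref{eq:translate}, we may replace $s$ and $T$ by $n^{1/3}m$ and $n^{1/3}(i-S_{22})$. Lemma \ref{lem:expand} and \eqref{eq:lone} show that $\Delta s$ and $\Delta T$ are $O(n^{-1/3})$, with conditional means $O(n^{-2/3})$. We expand $F$ about $F^\circ$ in the exact identities
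\[
n^{2/3}\E_\Omega[(x_v-m)F]=0,\qquad in^{1/3}\E_\Omega[(\sigma_vh_{v2}-S_{22})F]=0 .
\]
Terms of order $k\ge2$ have coefficients $O(n^{1/2-k/3})$ and belong to $\mathcal E$. So does the cost of removing the superscripts $\circ$ at the end.

In the first identity, \eqref{eq:E1} and \eqref{eq:que} give the zeroth-order term of \eqref{eq:loop1}. At first order, multiply the leading terms of $x_v$ and $\Delta m$. An index of $(g^\circ)^2$ that occurs once contributes $((g^\circ)^2p)_u=O(n^{-1/6})$, which is negligible. Only matched pairs remain, and
\[
\E_v[x_v\Delta m(w_j)]=\frac{2\beta^2}{n^3}\sum_{u,y}(1+\lambda^2\sigma_u\sigma_y)g_{uy}(w)\bigl(g(w_j)^2\bigr)_{uy}+O(n^{-4/3}).
\]
The part with labels is $O(n^{-7/6})$, by \eqref{eq:que} and Cauchy's estimate. The resolvent identity turns the rest into $\frac2n\partial_{z_j}\frac{s(z)-s(z_j)}{z-z_j}$. When $\Im z_j<0$, that identity reads
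\begin{equation}\label{eq:opp}
g(w)-g(w_j)=g(w)\bigl(w-w_j+\tfrac{2i}nUU^\top\bigr)g(w_j),
\end{equation}
and its extra term contributes $O(n^{-4/3})$. This proves \eqref{eq:loop1}.

In the second identity, $Je_2$ and $S_{22}-i$ are $O(n^{-1/3})$. Thus \eqref{eq:E4} gives
\[
\E_v[\sigma_vh_{v2}-S_{22}]=-in^{-1/3}(T-s+\varrho)+O(n^{-1/2}).
\]
In $h_{v2}\Delta s$, some index of $(g^\circ)^2$ always occurs once, so $\E_v[\sigma_vh_{v2}\Delta s]=O(n^{-1/2})$. Using $p^\top h^\circ e_2=aS^\circ_{12}+a\lambda\sigma_vS^\circ_{22}$, we also find
\[
\E_v[\sigma_vh_{v2}\Delta S_{22}(w_j)]=\frac{2a^2\lambda\tau^3}{n}S_{22}(w_j)\cdot\frac1n\sum_uh_{u2}(w)h_{u2}(w_j)+O(n^{-5/6}).
\]
Here $a^2\lambda\tau^3=1+O(n^{-1/3})$. If $\pm\Im z_j>0$, then $S_{22}(w_j)=\pm i+O(n^{-1/3})$. By the resolvent identity or \eqref{eq:opp}, the last average is $\mp n^{1/3}\frac{T(z)-T(z_j)}{z-z_j}+O(1)$. As $\Delta T=-n^{1/3}\Delta S_{22}$, both signs give \eqref{eq:loop2}.
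\end{proof}

Write $\tilde s=s-\rho/2$ and $\cP=\tilde s^2+z-\rho^2/4$.

\begin{lemma}\label{lem:mom}
Let $|\rho|\le n^{\epsilon_0}$ and $z=\rho^2/4-\kappa+iy$, with $\kappa\ge0$, $y\ge1$ and $|z|\le n^{\epsilon_0}$.
\begin{enumerate}
\item All moments of $\cP$ and of $T-s+\varrho$ on $\Omega$ are bounded.
\item If $y=1$, $\kappa\ge1$ and $|z|\le n^{\epsilon_0}/2$, then outside probability $O(\kappa^{-D})$, both $s(z)$ and $\bs(z)$ equal $\rho/2-\sqrt\kappa+O(\kappa^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Factoring $\tilde s^2-\kappa$ gives
\begin{equation}\label{eq:factor}
\max(|\tilde s|,\sqrt\kappa)\,\Im s\le|\cP|+y .
\end{equation}
Taking $F=\cP^{p-1}\bar\cP^p$ in \eqref{eq:loop1}, we get
\begin{equation}\label{eq:Pmom}
\E_\Omega|\cP|^{2p}\le C_p\E_\Omega\Bigl[\frac{\Im s}y|\cP|^{2p-1}+\frac{|\tilde s|\Im s}{y^2}|\cP|^{2p-2}+n^{-c}(1+|\cP|)^{2p-1}\Bigr].
\end{equation}
By \eqref{eq:factor} and Young's inequality, the moments of $\cP$ and of $\Im s/y$ are bounded. For $Y=T-s+\varrho$, equation \eqref{eq:loop2} bounds $\E_\Omega|Y|^{2p}$ by $C_p\E_\Omega[y^{-1}\Im T\,|Y|^{2p-2}]$ and a similar error. Since $\Im T\le|Y|+\Im s$, part 1 follows.

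For part 2, let $\kappa$ be large and $z'=\Re z+i\kappa^{1/4}$. Outside probability $O(\kappa^{-D})$, each of $|\cP(z)|,|\cP(z')|,|Y(z)|$ is less than $\kappa^{1/4}$. Then $\Im[\tilde s(z')^2]<0$, which forces $\Re\tilde s(z')<0$ and $\tilde s(z')=-\sqrt\kappa+O(\kappa^{-1/4})$. The monotonicity of $y\Im s$ in $y$ gives $|s(z)-s(z')|\le\kappa^{1/4}\Im s(z')\le2$. So $\tilde s(z)$ is near the same root of $\cP$, as claimed. Finally, $\Re T(z)\le-\sqrt\kappa/2$ and $|T'(z)|\le\Im T(z)\le2\kappa^{1/4}$, which gives the claim for $\bs$.
\end{proof}

\begin{proposition}\label{prop:gap}
There is $\epsilon_1>0$ with the following property. Let $\tau=\lambda$, let $\rho$ be bounded, and let $1\le K\le n^{\epsilon_1}$. Outside probability $O(K^{-D})$,
\[
y_1>\rho^2/4-K+1,\qquad\bs(\rho^2/4-K)=\rho/2-\sqrt K+O(1).
\]
For large $n$, the constants do not depend on the bound for $\rho$.
\end{proposition}

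\begin{proof}
An eigenvalue in $[t-1,t+1]$ forces $\Im\bs(t+i)\ge1/2$. Take $z=-n^{\epsilon_1}+i$, with $\epsilon_1$ much smaller than $\epsilon_0$, and let $\tau$ vary. If $\rho\ge n^{\epsilon_0}$, then \eqref{eq:sce} and \eqref{eq:translate} give
\begin{equation}\label{eq:far}
\bs\preceq\rho^{-1}+n^{1/3}\sqrt{\Theta/\rho},
\end{equation}
so $\Im\bs(z)=o(1)$. Otherwise Lemma \ref{lem:mom} gives the same conclusion. The failure probability is $O(n^{-D})$ in both cases.

Take a union bound over a grid of $\tau$ with spacing $1/n$, and use $\|\partial_\tau M_\tau\|\prec1$. No eigenvalue crosses $-n^{\epsilon_1}$ as $\tau$ moves from $0$ to $\lambda$. Since $\bM_0\ge I$, none lies below that point. Now sum part 2 of Lemma \ref{lem:mom} over $\kappa=K,K+1,\dots$ up to $2n^{\epsilon_1}$. For the last claim, use $|\bs(t)-\bs(t+i)|\le2\Im\bs(t+i)$, valid when $t\le y_1-1$.
\end{proof}

We next show that below the window the resolvent itself approximates the posterior correlations. The essential point is that the error is integrable in $\rho$.

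\begin{proposition}\label{prop:sub}
Let $\tau=\lambda$ and $z=i$. For every $a\le d$,
\begin{equation}\label{eq:true}
\bg_{uv}-g_{uv}\prec n^{-1/3},\qquad|\bg_u|\prec n^{1/6},\qquad
\frac1n\one^\top\bg\one=\frac1{1+\sqrt d-a\lambda}+O_\prec(n^{-1/3}).
\end{equation}
If $\rho\ge1$, then
\begin{equation}\label{eq:sub}
\E_\Omega\bigl|\Im\bs-\rho^{-1}\bigr|+\E_\Omega|\bs|^2+n^{-4/3}\E_\Omega\|\sC-\bg\|_F^2\le C\rho^{-5/4}.
\end{equation}
\end{proposition}

\begin{proof}
We claim $1/T(i)\prec1/(1+|\rho|)$. For $\rho\ge n^\epsilon$ this follows from \eqref{eq:translate}. Otherwise take $y=n^{3\epsilon}$. Part 1 of Lemma \ref{lem:mom} gives $\Im T(iy)\ge\sqrt y/4$ outside probability $O(n^{-D})$, and $\Im T(i)\ge\Im T(iy)/y$. This proves the claim. With \eqref{eq:rank2} and Lemma \ref{lem:iso}, it gives \eqref{eq:true} and $\|\bg-g\|_F\prec n^{2/3}/(1+|\rho|)$. Note also that $\Im\bs(i)=n^{-4/3}\|\bg\|_F^2$.

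Suppose $1\le\rho\le n^{\epsilon_0}$. The poles $t_k$ of $s$ satisfy $\sum|t_k-i|^{-3}\le(\Im s)^{3/2}$. So in the second term of \eqref{eq:Pmom} we may replace $\Im s$ by $(\Im s)^{3/2}$. By \eqref{eq:factor}, this gives $\E_\Omega|\cP|^2\le C\rho^{-1/2}$. Since $s(\rho-s)=i-\cP$, part 2 of Lemma \ref{lem:mom} yields $\E_\Omega|s-i/\rho|^2\le C\rho^{-5/2}$. That lemma also shows that
\begin{equation}\label{eq:Tconc}
|T+\rho|\le\sqrt\rho\quad\text{outside probability }O(\rho^{-D}).
\end{equation}
Taking $F=1$ in \eqref{eq:loop2} gives $\E_\Omega\Im T\le C/\rho$. As $|T'/T|\le\Im T/|T|\le1$, we get $\E_\Omega|T'/T|\le C\rho^{-2}$. This bounds the first two terms of \eqref{eq:sub}.

Suppose $\rho\ge n^{\epsilon_0}$. Then \eqref{eq:Tconc} follows from \eqref{eq:translate}. Let $\mathcal A=\|g\|_F^2/n$, and assume $\mathcal A\prec A$ with $1\le A\le n^{1/3}$, so that we may take $\Theta=A/n$. Lemma \ref{lem:expand} and \eqref{eq:lone} give
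\[
\E_v|g_v|^2=1+\beta\mathcal A^\circ+O_\prec(n^{-1/3}A),\qquad\Delta\mathcal A\prec n^{-1/3}A .
\]
Lemma \ref{lem:conc}, with $B=(1-\beta)n^{-1/3}A$, gives $\mathcal A=n^{1/3}/\rho+O_\prec(A\rho^{-1/2})$. By iteration we may take $A=n^{1/3}/\rho$. Hence $\Im\bs=\rho^{-1}+O_\prec(\rho^{-3/2})$, and \eqref{eq:far} gives $\bs\prec1/\rho$.

In either case,
\[
n^{-4/3}\E_\Omega\|\sC-\bg\|_F^2=\E_\Omega\bigl[\av{\xi_{12}^2}+2\Re(1/T)+\Im\bs\bigr].
\]
By \eqref{eq:quad}, $\E_\Omega|T|^{-2}\le C$. So \eqref{eq:Tconc} gives $\E_\Omega[1/T]=-\rho^{-1}+O(\rho^{-3/2})$. By Proposition \ref{prop:info}, the terms of order $\rho^{-1}$ cancel.
\end{proof}

Inside the window we use two external results. A Nevanlinna function is \emph{particle-generated} if its representing measure is a locally finite sum of unit point masses. This property is preserved by locally uniform limits \cite[Lemma 2.1]{BH}.

\begin{theorem}[{Bourgade and Huang \cite[Theorem 1.11]{BH}}]\label{thm:BH}
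Let $f$ be a random particle-generated Nevanlinna function with all moments finite. Suppose that for every $k\ge0$ and all nonreal $z,z_1,\dots,z_k$,
\[
\E\Bigl[\bigl(f'(z)+f(z)^2-z\bigr)\prod_jf(z_j)+2\sum_j\partial_{z_j}\frac{f(z)-f(z_j)}{z-z_j}\prod_{l\ne j}f(z_l)\Bigr]=0 .
\]
Then the poles of $f$ form the Airy$_1$ point process.
\end{theorem}

The second result is due to Bloemendal and Vir\'ag \cite{BV}: if $n^{1/3}(b-1)$ converges, then $n^{2/3}(\lambda_{\max}(Y)-2)$ converges in law. In the Gaussian model, define $\bs,T,s,y_k$ and $\hC$ from the matrix $\bM=(1+b^2)I-bY$. Then $y_1$ is tight when $\rho$ converges.

\begin{proposition}\label{prop:limit}
Let $\tau=\lambda$, and suppose $\rho$ converges. Then $(s,T)$ converges in law, locally uniformly on the upper half-plane. The limit depends only on $\lim\rho$, and is the same for $G_a$ and for the Gaussian model.
\end{proposition}

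\begin{proof}
In the Gaussian model, rotate $\sigma$ to $\sqrt n\,e_1$. Then $s$ is defined by the resolvent $g_\perp$ of $(1+b^2)I-bW_\perp$, for a GOE minor $W_\perp$. The Schur complement formula gives
\[
T=n^{1/3}\bigl(b^2\gamma^\top g_\perp\gamma/n-1+bW_{11}+w\bigr),
\]
with $\gamma$ an independent standard Gaussian vector. Integration by parts in $W_\perp$ and in $\gamma$ gives \eqref{eq:loop1} and \eqref{eq:loop2} with $\varrho=\rho$. The errors are $o(1)$ times moments of no higher degree than the leading term.

In either model, the test functions $s^{p-1}\bar s^{p+1}$ and $T^{p-1}\bar T^p$ bound all moments at each point. Hence the Nevanlinna functions $s,T$ are tight, and every subsequential limit satisfies both equations with $\mathcal E=0$. For such a limit, the same test functions give $\|s(z)\|_p+\|T(z)\|_p=O_z(p)$. Its law is therefore determined by its joint moments.

The function $f(z)=-\tilde s(\rho^2/4-z)$ satisfies Theorem \ref{thm:BH}, which fixes the law of the poles of $s$. The poles determine $s$ up to an affine function. That function is fixed because $\tilde s(iy)+\sqrt{-iy}\to0$ in probability as $y\to\infty$, by the proof of Lemma \ref{lem:mom}. Finally, \eqref{eq:loop2} determines all mixed moments by induction on the degree in $T$.
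\end{proof}

\section{The spherical model and the posterior correlations}

From now on $\tau=\lambda$. Define $\varphi$ by
\[
e^{\varphi(z)}=e^{-nw/2}\det(\bM-w)^{-1/2},
\]
with $\varphi$ real on $(-\infty,y_1)$. Then $\varphi'=\bs/2$. Write a Gaussian integral in polar coordinates and invert the Laplace transform, as in \cite{BL}. Stirling's formula gives
\begin{equation}\label{eq:contour}
Z=\frac{c_n\,n^{-1/6}}{i\sqrt{4\pi}}\,(1-\lambda^2)^{-|E(G_a)|/2}\int e^{\varphi}dz,\qquad
\hC=\int\bg\,d\nu,\qquad d\nu=\frac{e^\varphi dz}{\int e^\varphi dz}.
\end{equation}
Here $c_n\to1$ depends only on $n$, and the contour is any upward vertical line to the left of $y_1$. By default it passes through the unique zero $z_*<y_1$ of $\bs$. Let $\gamma_k=1/(y_k-z_*)$ and $|\gamma|^2=\sum_k\gamma_k^2$.

\begin{lemma}\label{lem:saddle}
If $\rho$ is bounded, then for all fixed $k$ and $p$ the variables $z_*$, $|\gamma|$, $1/\gamma_k$ and $\int(1+|z|)^p|d\nu|$ have bounded moments of every order on $\Omega$. Moreover,
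\begin{equation}\label{eq:lower}
\frac1i\int e^{\varphi(z)-\varphi(z_*)}dz\ge\frac c{|\gamma|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be large and $t=\rho^2/4-K$. Outside probability $O(K^{-D})$, Proposition \ref{prop:gap} gives $z_*>t$, and
\[
C\sqrt K\ge\bs(z_*)-\bs(t-1)\ge\sum_k\frac{\gamma_k^2}{1+\gamma_k}\ge\frac{|\gamma|^2}{1+|\gamma|}.
\]
With the same exceptional probability, Lemma \ref{lem:mom} and $|T'/T|\le1/y$ show that $\sum_k(y_k^2+y^2)^{-1}=\Im\bs(iy)/y$ is within ten percent of $(2y)^{-1/2}$ for $y=K$ and $y=100K$. Eigenvalues with $|y_k|>100K$ contribute to the first sum at most twice the second sum. So at least $cK^{3/2}$ eigenvalues lie in $[-100K,100K]$. These bounds hold for $K<n^{\epsilon_1}/2$, and the first three variables are polynomially bounded. Their moments are therefore bounded.

For $0<y<\pi n^{2/3}$, the function $t\mapsto\Im\varphi(t+iy)$ is increasing and has one zero $t(y)$. Deform the contour to this curve and its reflection. The left side of \eqref{eq:lower} becomes $2\int e^{\varphi(t(y)+iy)-\varphi(z_*)}dy$, with a positive integrand. For $|z-z_*|\le1/(2|\gamma|)$,
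\[
\varphi(z)-\varphi(z_*)=\tfrac14|\gamma|^2(z-z_*)^2+O(|\gamma|^3|z-z_*|^3).
\]
So $|t(y)-z_*|\le y$ for $y\le c/|\gamma|$, which proves \eqref{eq:lower}. On the vertical contour it follows that
\[
|d\nu|\le C|\gamma|\prod_k(1+y^2\gamma_k^2)^{-1/4}dy .
\]
Keeping a sufficiently large fixed number of factors proves the remaining claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corr}]
We prove the theorem for $G_a$ with any fixed $\rho\ge-\theta$. In both models, put
\[
A_1=n^{-4/3}\|\hC\|_F^2=\iint\frac{\bs(z)-\bs(z')}{z-z'}\,d\nu(z)d\nu(z'),\qquad
A_2=n^{-4/3}\sigma^\top\hC\sigma=-\int\frac{d\nu}T .
\]
The limit of $T$ in Proposition \ref{prop:limit} is nonconstant, because $\Im T(iy)\to\infty$ in probability. So $\bs$ and $1/T$ converge jointly in law.

The event $y_1\ge-K$ has probability close to one in both models when $K$ is large. On it, the convergence of these Nevanlinna functions extends to $\mathbb C\setminus[-K,\infty)$, and we use the contour $\Re z=-K-1$. On this line the integrands of $A_1$ and $A_2$ are bounded by their values at the real point. Also,
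\[
|e^{\varphi(z)-\varphi(-K-1)}|=\prod_k\Bigl(1+\frac{(\Im z)^2}{(y_k+K+1)^2}\Bigr)^{-1/4}.
\]
By Lemma \ref{lem:saddle}, the limit of $\bs$ has infinitely many poles and a nonzero normalizing integral. Dominated convergence shows that $(A_1,A_2)$ has the same limit law in the two models.

In the Gaussian model $A_1=\av{\xi_{12}^2}_\sph$, which is bounded in $L^2$ by Proposition \ref{prop:info}. For the graph, $A_1\le|\gamma|^2(\int|d\nu|)^2$ is bounded in $L^2$ on $\Omega$. In both cases \eqref{eq:quad} bounds $A_2$ in $L^2$. The event $\Omega^c$ contributes $O(n^{2/3-0.9})$ to the means. So the means converge, with the same limits in both models.

In the Gaussian model, rotation invariance lets us take the spike uniform on the sphere. Then $\hC$ is a posterior mean, so $\E A_1=\E A_2$. Call the common limit $\chi$; it is positive by Proposition \ref{prop:info}. That proposition now gives, for the graph,
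\[
0\le n^{-4/3}\E\|\sC-\hC\|_F^2=\E\av{\xi_{12}^2}-2\E A_2+\E A_1\le\chi-2\chi+\chi+o(1).
\]
Both claims follow. The moment bounds also show that the left side is bounded uniformly for $\rho$ in a bounded set.
\end{proof}

\section{Passing from correlations to the likelihood ratio}

Give each edge of $G$ an independent uniform arrival time in $[0,d]$. The edges present at time $a$ form $G_a$. Given $G_a$, their arrival times are independent of $\sigma$ and have the same law under $\bP$ and $\bP_0$. So the likelihood ratio $L_a$ of the history up to time $a$ is that of $G_a$, and $L_d=L(G)$.

An absent pair $e$ arrives at rate $1/(n-a)$ under $\bP_0$. Under $\bP$ its rate is
\[
\E\Bigl[\frac{1+\lambda\sigma_e}{n-a(1+\lambda\sigma_e)}\Bigm|G_a\Bigr]=\frac{1+r_e}{n-a},
\qquad r_e=\lambda\sC_e+O(1/n).
\]
In particular $|r_e|\le1-c$. Evaluating summands just before each arrival, we have
\begin{equation}\label{eq:flow}
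\log L_{a'}=\sum_{\text{arrivals before }a'}\log(1+r_e)-\int_0^{a'}\sum_{e\notin G_a}\frac{r_e}{n-a}\,da .
\end{equation}

In this section $x_u$ denotes $\bg_{uu}-1$. Adding the edge $e=uv$ changes $\bM$ on a $2\times2$ block by
$\sK=\left(\begin{smallmatrix}1&\lambda\\\lambda&1\end{smallmatrix}\right)^{-1}-I$. A direct computation gives
\begin{equation}\label{eq:det}
(1-\lambda^2)\frac{\det(\bM+\sK-w)}{\det(\bM-w)}=(1-\lambda\bg_e)^2-\lambda^2x_ux_v .
\end{equation}

We stop the process when $G_a$ leaves $\Omega$, which has probability $o(1)$. We may ignore events of probability $O(n^{-D})$ at each fixed time: with high probability they occupy total time at most $n^{-3}$ and contain no arrival. Let $a_K$ be the time at which $\rho=K$, and note that $|da|=n^{-1/3}\lambda^{-2}|d\rho|$. We write $o_K(1)$ for a quantity tending to zero in probability as $n\to\infty$ and then $K\to\infty$. Define
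\[
\zeta(G_a)=(1-\lambda^2)^{-|E(G_a)|/2}\bigl|\det(\bM-in^{-2/3})\bigr|^{-1/2}.
\]
By the Ihara--Bass formula, this is a regularized square root of the Ihara zeta function.

\begin{lemma}\label{lem:before}
We have
\[
\log\frac{L_{a_K}}{\zeta(G_{a_K})}=\frac12\log(1+\sqrt d-d\lambda)+\frac{d\lambda}2+\frac{d+3}4+\log\Xi(G)+\frac12\log(Kn^{-1/3})+o_K(1).
\]
\end{lemma}

\begin{proof}
All resolvents are evaluated at $z=i$. Call an array $f_e(G_a)$ \emph{negligible} if
\[
\int_0^{a_K}\frac1n\E_\Omega\sum_{e\notin G_a}|f_e|\,da=o_K(1).
\]
If $f$ is negligible, its sum over arrivals is $o_K(1)$. If $f^2$ is negligible, that sum differs from its compensator by $o_K(1)$, and its largest term is $o_K(1)$.

Put $\delta_e=\lambda\bg_e-r_e$ and $t_e=|\delta_e|+|x_ux_v|$. Propositions \ref{prop:info}, \ref{prop:local} and \ref{prop:sub} give
\[
\E_\Omega\sum_e|\delta_e|^2\le Cn^{4/3}\rho^{-5/4},\qquad
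\E\sum_er_e^2\le Cn^{4/3}\rho^{-1},\qquad
\sum_e|x_ux_v|^2\prec n^{2/3}.
\]
By Cauchy--Schwarz, $t_e(t_e+|r_e|)$ is negligible. In particular $t_e=o_K(1)$ at every arrival. By \eqref{eq:det}, the jump of $\log\zeta$ is then
\[
-\log(1-r_e)+\Re\bigl(\delta_e+\tfrac12\lambda^2x_ux_v\bigr)+O\bigl(t_e(t_e+|r_e|)\bigr).
\]
Replace the sum of the middle terms by its compensator, and subtract from \eqref{eq:flow}. Since $\zeta(G_0)\to(1+\sqrt d)^{-1/2}$,
\begin{equation}\label{eq:three}
\begin{split}
\log\frac{L_{a_K}}{\zeta(G_{a_K})}
&=\frac12\log(1+\sqrt d)+\sum_{\text{arrivals}}\log(1-r_e^2)\\
&\quad-\int_0^{a_K}\Re\sum_{e\notin G_a}\frac{\lambda\bg_e+\frac12\lambda^2x_ux_v}{n-a}\,da+o_K(1).
\end{split}
\end{equation}

We first evaluate the integral. We have $\sum_{e\notin G_a}x_ux_v=\frac12n^{4/3}\bs(i)^2+O_\prec(n^{1/3})$, which contributes $o_K(1)$ by \eqref{eq:sub}. Lemma \ref{lem:entry} and \eqref{eq:true} give $\bg_e=\lambda+O_\prec(n^{-c})$ on all but $O_\prec(n^{0.02})$ edges of $G_a$, and
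\[
\frac1n\sum_{e\notin G_a}\bg_e=\frac12\Bigl(\frac1{1+\sqrt d-a\lambda}-1-a\lambda\Bigr)+O_\prec(n^{-c}).
\]
So the first and third terms of \eqref{eq:three} add up to $\frac12\log(1+\sqrt d-d\lambda)+d\lambda/2+d/4+o_K(1)$.

For the sum over arrivals, fix $k_0$. On $\Omega$, arrivals joining vertices at distance $k-1<k_0$ correspond bijectively to cycles of length $k$. At such an arrival, Lemma \ref{lem:entry} gives $r_e=\lambda^k+o_K(1)$. With high probability, no cycle of length at most $k_0$ is completed after $a_K$. These arrivals therefore contribute
\[
\sum_{k=3}^{k_0}X_k\log(1-d^{-k})+o_K(1).
\]

For the other pairs, $\log(1-r_e^2)=-\lambda^2|\bg_e|^2+O(|\bg_e|^3)$, up to a negligible array. The expected number of pairs at distance $k$ is at most $nd^k$. Lemma \ref{lem:entry} and \eqref{eq:sub} thus give
\[
\int_0^{a_K}\frac1n\E_\Omega\sum_{\dist(u,v)\ge k_0}|\bg_{uv}|^3\,da\le C\sum_{k\ge k_0}(d|\lambda|^3)^k+O(n^{-c}).
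\]
This bound controls the cubic error, the variance of the compensated sum, and the effect of the factor $1+r_e$ in the rate. Up to an error that vanishes as $k_0\to\infty$, these pairs contribute
\[
-\frac{\lambda^2}2\int_0^{a_K}\frac1n\sum_{\dist(u,v)\ge k_0}|\bg_{uv}|^2\,da,
\]
where the sum is over ordered pairs. By \eqref{eq:sub}, we may replace $\|\bg\|_F^2/n$ by $1/(1-\beta)$. The law of large numbers for fixed-radius neighborhoods shows that the omitted pairs account for $\sum_{k=0}^{k_0-1}\beta^k$. Since $d\beta=\lambda^2da$, the last display equals
\[
\frac12\log(Kn^{-1/3})+\frac34+\sum_{k=3}^{k_0}\frac1{2k}+o_K(1).
\]

Finally, for $k\le\log\log n$ the usual cycle counts give $\E X_k=(1+O(k^2/n))d^k(1+\lambda^k)/(2k)$ and $\operatorname{Var}X_k\le Cd^k$. The $k$th term of $\log\Xi$ therefore has $L^1$ norm $O(d^{-k/2})$. Letting $k_0\to\infty$ finishes the proof.
\end{proof}

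\begin{lemma}\label{lem:match}
We have $Z(G_{a_K})=(1+o_K(1))\,(Kn^{-1/3})^{1/2}\,\zeta(G_{a_K})$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:gap}, $y_1\ge K^2/8$ with probability $1-o_K(1)$. Then \eqref{eq:sub} gives $K\bs'(0)=1+o_K(1)$ and $\sqrt K\,\bs(0)=o_K(1)$. Use the imaginary axis as the contour in \eqref{eq:contour}. For bounded $t$,
\[
\varphi(it\sqrt K)-\varphi(0)=\frac{it\sqrt K}2\bs(0)-\frac{t^2K}4\bs'(0)+O\Bigl(K^{3/2}\sum_ky_k^{-3}\Bigr)=-\frac{t^2}4+o_K(1).
\]
As $y_1^{-2}\le\bs'(0)/4$, concavity of the logarithm bounds $|e^{\varphi(iy)-\varphi(0)}|$ by $(1+y^2\bs'(0)/4)^{-1}$. Dominated convergence gives
\[
\frac1i\int e^\varphi dz=(1+o_K(1))\sqrt{4\pi K}\,e^{\varphi(0)}.
\]
Since $\Re\varphi(i)=\varphi(0)+O(1/K)$, the lemma follows from \eqref{eq:contour}.
\end{proof}

\begin{lemma}\label{lem:inside}
For each fixed $K>-\theta$, in probability,
\[
\log\frac{L_d}{Z(G_d)}-\log\frac{L_{a_K}}{Z(G_{a_K})}\longrightarrow0 .
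\]
\end{lemma}

\begin{proof}
The interval $[a_K,d]$ has length $O(n^{-1/3})$. So with high probability every arrival in it is a generic pair, and the other pairs contribute $o(1)$ to the integral in \eqref{eq:flow}. For a generic pair $e=uv$, put
\[
\hat r_e=\frac{Z(G_a+e)}{Z(G_a)}-1,\qquad t_e=|\bg_e(i)|+|x_u(i)|+|x_v(i)|+n^{-1/3}.
\]
By Lemma \ref{lem:entry}, Proposition \ref{prop:local} and \eqref{eq:true}, we have $t_e\prec n^{-c}$ and $\sum_et_e^2\prec n^{4/3}$.

On the line $\Re z=z_*$, Lemma \ref{lem:saddle} gives $\|\bg(z)\|\prec n^{2/3}$. The resolvent identity and \eqref{eq:true} then imply
\[
\bg_{uv}(z)-\bg_{uv}(i)\prec(1+|z|)^2n^{-1/3},\qquad\one^\top\bg(z)\one\prec(1+|z|)^2n .
\]
For the second bound we used $|\bg(i)\one|^2=n^{2/3}\Im\one^\top\bg(i)\one$. In particular, the block of $\bg(z_*)$ on $\{u,v\}$ is $I+o(1)$. Since $I+\sK$ is positive definite, the line is also to the left of the spectrum after $e$ is added.

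By Lemma \ref{lem:saddle}, the part $|z|>n^\epsilon$ of the line has $|\nu|$-mass $O(n^{-D})$. There the reciprocal of \eqref{eq:det} is polynomially bounded. On the remaining part we expand the inverse square root of \eqref{eq:det}, and obtain
\begin{equation}\label{eq:rhat}
\hat r_e=\int\Bigl(\lambda\bg_e+\lambda^2\bg_e^2+\frac{\lambda^2}2x_ux_v\Bigr)d\nu+O_\prec(t_e^3).
\end{equation}

This has two consequences. First, $\hat r_e=\lambda\hC_e+O_\prec(t_e^2)$. The proof of Theorem \ref{thm:corr} and dominated convergence in $\rho$ give
\begin{equation}\label{eq:close}
\int_{a_K}^d\frac1n\sum_{e\text{ generic}}(r_e-\hat r_e)^2\,da\longrightarrow0
\end{equation}
in probability. Second, the sum of the integrand in \eqref{eq:rhat} over all ordered pairs $(u,v)$ is
\[
\lambda\one^\top\bg\one+\lambda^2n^{4/3}\bigl(\bs'+\tfrac12\bs^2\bigr).
\]
Since $\varphi'=\bs/2$, the last term integrates to zero:
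\[
\int\bigl(\bs'+\tfrac12\bs^2\bigr)e^\varphi dz=\int(\bs e^\varphi)'dz=0 .
\]
Removing the diagonal and the nongeneric pairs costs $O_\prec(n^{1.02})$. Therefore
\begin{equation}\label{eq:nodrift}
\sum_{e\text{ generic}}\hat r_e\prec n^{4/3-c}.
\end{equation}

At an arrival, $\log(L_a/Z(G_a))$ jumps by
\[
\log\frac{1+r_e}{1+\hat r_e}=\frac{r_e-\hat r_e}{1+r_e}+O\bigl((r_e-\hat r_e)^2\bigr).
\]
By \eqref{eq:close}, the sum of these jumps is
\[
\int_{a_K}^d\sum_{e\text{ generic}}\frac{r_e-\hat r_e}{n-a}\,da+o(1).
\]
The part containing $r_e$ cancels the integral in \eqref{eq:flow}. The part containing $\hat r_e$ tends to zero by \eqref{eq:nodrift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LR}]
Combine Lemmas \ref{lem:before}, \ref{lem:match} and \ref{lem:inside}. The terms $\frac12\log(Kn^{-1/3})$ cancel, leaving
\[
\log\frac{L(G)}{\Xi(G)Z(G)}=\frac12\log(1+\sqrt d-d\lambda)+\frac{d\lambda}2+\frac{d+3}4+o_K(1).
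\]
No other term depends on $K$, so the error tends to zero in probability as $n\to\infty$.
\end{proof}

\end{document}
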